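# Residual Correction of a K-Expert Mixture from √K Labels: Sharp Gain Certificates for Arbitrary Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen mixture-of-experts (MoE) predictor can be corrected by regressing its residual on $2K$ features built from its gate and expert outputs. The existing certificate for this correction subtracts an estimation error from the population gain. It assumes bounded, nondegenerate features, and no certificate of this form is informative with fewer than order $K$ labels. We prove a certificate that assumes only a bounded conditional second moment $\sigma^2$ for the residual. With $n$ labels and enough unlabeled covariates, it guarantees the fraction $\Delta/(\Delta+2K\sigma^2/n)$ of the population gain $\Delta$, with high probability and with the optimal leading constant. For $N$ covariates in total, beating the best scalar recalibration with probability $1-\delta$ is possible exactly when the population advantage of the readout exceeds, up to constants,

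$$\sigma^2\Big(\frac{\sqrt{K\log(1/\delta)}+\log(1/\delta)}{n}+\frac KN\Big).$$

For the expected gain, a closed-form estimator locates the covariate threshold at $N=2K\sigma^2/\Delta$, including its constant.

## 1 Introduction

A deployed MoE often has errors that differ between experts. Labels for correcting them are usually scarce, while covariates are plentiful. Anonymous (2026) proposes ATF-kNN for this setting. It fits the residual of the frozen teacher $\hat f$ in a space of dimension $p=2K$ determined by the routed readout. Theorem 2 of that paper states that, with high probability,

$$\mathcal R(\hat m)\le \mathcal A_\phi+\varepsilon_{\rm stat},\qquad \mathcal R(\hat f)-\mathcal R(\hat m)\ge\Delta_\phi-\varepsilon_{\rm stat},\qquad \mathcal R(m_{\rm sc})-\mathcal R(\hat m)\ge G_{\phi|\rm sc}-\varepsilon_{\rm stat}.\tag{1}$$

Here $\mathcal A_\phi$ is the risk of the best readout correction. Its gains over the teacher and over the best scalar correction $m_{\rm sc}$ are $\Delta_\phi$ and $G_{\phi|\rm sc}$. The error $\varepsilon_{\rm stat}$ carries a conditioning factor $L^4/\kappa^2\ge p^2$. At a fixed noise level it is at least of order $K^3\log(K/\delta)/n$ without imputation. With imputation, the same factor multiplies a nonparametric nearest-neighbor error.

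Reducing $\varepsilon_{\rm stat}$ can only go so far. The minimax excess risk of linear regression is of order $\sigma^2\min(1,p/n)$, even for a known design (Tsybakov, 2003). So (1) cannot certify a gain $G$ with fewer than order $\sigma^2K/G$ labels. We show that far fewer labels suffice, for every readout distribution.

This paper makes three contributions.

1. We strengthen the two gain inequalities in (1) so that they remain informative far below $\sigma^2K/n$, and we remove all assumptions on the features (Theorem 1). The lower bound on the gain over the teacher is computed from the data.
2. We give a closed-form correction with an explicit bound on its expected gain (Theorem 2).
3. We prove matching lower bounds (Theorem 3). At fixed confidence, order $\sigma^2\sqrt K/G$ labels and $\sigma^2K/G$ covariates are necessary and sufficient to beat scalar correction, with no logarithmic gap (Corollary 4).

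## 2 Related Work

**Correction of pretrained predictors.** The setting, the feature map and the three comparisons in (1) come from Anonymous (2026). Li & Zhang (2026) and Zhou (2026) study nonparametric correction of a black-box predictor. Both use held-out data to guard against harmful corrections, as we do.

**Distribution-free linear regression.** Forster & Warmuth (2002) bound the expected excess risk by $O(\sigma^2p/n)$ for arbitrary covariates. Mourtada, Vaškevičius & Zhivotovskiy (2021) obtain $O(\sigma^2(p\log(n/p)+\log(1/\delta))/n)$ with high probability, under the moment assumption we use. Tajdini et al. (2026) extend this to weaker moments. These bounds are additive, and they promise no improvement when the gain is below $\sigma^2p/n$.

**Shrinkage and signal detection.** The gain curve $\Delta^2/(\Delta+\sigma^2p/n)$ is classical in Gaussian models (James & Stein, 1961; Pinsker, 1980). Dicker (2012) develops it for isotropic Gaussian designs. The scale $\sqrt p/n$ is known from detection (Ingster, Tsybakov & Verzelen, 2010).

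The closest work on sample size is Kong & Valiant (2018). They estimate explained variance from order $\sqrt p$ labels, under bounded fourth moments and with error polynomial in $1/\delta$. They note that order $p\log p$ unlabeled points suffice for whitening under that moment condition, and they show that order $p$ samples are needed without covariance assumptions. Their procedure estimates the gain but does not return a predictor. What is new here is that the Gaussian gain curve is attained for arbitrary unknown designs and heavy-tailed, misspecified responses, with the optimal dependence on $\delta$ and the optimal number of covariates.

**Tools.** Trimming by leverage goes back at least to Dunagan & Vempala (2004). Lemma 5 uses the forward and reverse martingale argument of Aden-Ali et al. (2023). The duality and Gaussian randomization in Lemma 6 follow ideas from robust mean estimation (Depersin & Lecué, 2022; Diakonikolas, Kane & Pensia, 2020). Repeated fitting of residuals is boosting (Friedman, 2001). The estimator in Theorem 2 is a rescaled, semi-supervised form of the forecaster of Vovk (2001) and Azoury & Warmuth (2001).

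## 3 Methodology

### 3.1 Deployment Setting and Gain

The teacher $\hat f=\sum_{k\le K}\pi_k\mu_k$ is fixed. We observe $n\ge1$ independent pairs $(X,Y)\sim P$ and $N-n\ge0$ further independent covariates. Write

$$\phi=(\pi_{1:K-1},\pi\odot\mu),\qquad \psi=(1,\phi)\in\mathbb R^p,\qquad R=Y-\hat f(X),$$

and put $g=\mathbb E[R\mid X]$ and $h=\mathbb E[R\mid\psi]$. The risk is $\mathcal R(\tilde m)=\|\tilde m-\hat f-g\|^2$, where norms of functions are taken in $L^2(P_X)$. The *gain* of a correction $u$ is

$$\Gamma(u)=\mathcal R(\hat f)-\mathcal R(\hat f+u)=\mathbb E[2Ru-u^2].$$

If $u$ is a function of $\psi$, then $R$ may be replaced by $h$ in this formula.

For a finite-dimensional space $V$ of functions of $\psi$, let $u_V$ be the projection of $h$ onto $V\cap L^2$. Set $\Delta(V)=\Gamma(u_V)=\|u_V\|^2$. With $\mathcal H_\phi=\operatorname{span}\psi$ and $\mathcal H_{\rm sc}=\operatorname{span}\{1,\hat f\}\subseteq\mathcal H_\phi$, the quantities in (1) are

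$$\Delta_\phi=\Delta(\mathcal H_\phi),\quad G_{\phi|\rm sc}=\Delta_\phi-\Delta(\mathcal H_{\rm sc}),\quad \mathcal A_\phi=\mathcal R(\hat f)-\Delta_\phi,\quad m_{\rm sc}=\hat f+u_{\mathcal H_{\rm sc}}.$$

Our bounds use the function

$$\Psi_v(a)=\frac{a^2}{a+v},\qquad a\ge0,\ v>0.$$

It is nondecreasing in $a$ and 1-Lipschitz in each argument. It satisfies $\Psi_v(a)\ge a-v$, and $\Psi_{bv}\ge\Psi_v/b$ for $b\ge1$.

Constants $c,C$ are universal, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. We write $[a]_b$ for $a$ clipped to $[-b,b]$, and $S^+$ for the pseudoinverse of $S$.

### 3.2 Whitened and Shrunken Correction

We describe the method for $\sigma=1$; in general, divide $R$ by $\sigma$. Let $r=\lfloor N/n\rfloor$, and group the data into $n$ *bundles*, each with one labeled pair and $r-1$ unlabeled covariates.

The basic *correction step* takes $n$ bundles and features $x\in\mathbb R^d$ spanning a space $V$. Its parameters are an integer $\ell\ge1$ and a small $\epsilon$ with $1/\epsilon$ an integer. Put $B_0=\epsilon^{-4}\ell$ and $s=2B_0$. If $n<s/\epsilon$, the step returns $(\hat w,\hat\Lambda)=(0,0)$. Otherwise it reserves $n'=\lfloor\epsilon n\rfloor$ bundles for whitening, $n'$ for validation, and the rest for fitting.

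**Step 1: Whiten the features.** Form $B_0$ blocks of $\lfloor n'/B_0\rfloor$ whitening bundles. Each set $I$ of $(1-2\epsilon)B_0$ blocks contains the same number $M\ge\epsilon nr/8$ of covariates. Let $S$ be the sum of $x_ix_i^\top$ over these covariates, and $S_0$ the sum over the first $\lceil\epsilon M\rceil$ of them. Define

$$\Omega=\{x:xx^\top\preceq\epsilon^5S_0\},\qquad y_I(x)=\sqrt M\,(S^+)^{1/2}x\,\mathbf 1_\Omega(x).$$

**Step 2: Form shrunken candidates.** Let $j_0=\lceil\sqrt d/\epsilon\rceil$. For $t=j/j_0$ with $1\le j\le j_0$, put

$$B_t=\lceil C^\circ_\epsilon(s+td/r)\rceil,$$

where $C^\circ_\epsilon\ge1$ is fixed in Appendix A.3. Skip $t$ if $B_t>\epsilon n$. Otherwise form $B_t$ blocks of $\lfloor(1-2\epsilon)n/B_t\rfloor$ labeled fitting pairs. For each $I$ and each nonempty set $J$ of these blocks, let $\hat\beta$ be the average of $R_i\,y_I(x_i)$ over $J$. The resulting candidate and its cost are

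$$w=[t\hat\beta^\top y_I]_1,\qquad c_w=\ell+j+B_0+B_t.$$

**Step 3: Select by a lower confidence bound.** On the labeled validation pairs, compute

$$\Lambda(w)=\frac1{n'}\sum_i\big[2R_iw(x_i)-(1+\epsilon)w(x_i)^2\big]_{32/\epsilon}-\frac{60c_w}{\epsilon n'}.$$

Include the zero candidate, with $\Lambda(0)=0$. Return a maximizer $\hat w$ and the value $\hat\Lambda=\Lambda(\hat w)$.

A single step gives the comparison with the teacher. The final estimator, assembled in Appendix A.4, applies the same step repeatedly so that all three comparisons hold together.

**Remark 1 (Computation).** A step examines at most $j_0\exp\{C_\epsilon(\ell+d/r)\}$ candidates. For fixed $\epsilon$ and $N\ge Kn$, the final estimator runs in time polynomial in $N$ and $1/\delta$. For smaller $N$ the cost is exponential in $Kn/N$.

## 4 Theoretical Analysis

**Assumption 1 (Residual second moment).** $\mathbb E[R^2\mid\psi(X)]\le\sigma^2$ almost surely, for a known $\sigma$.

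Assumptions 1 and 2 of Anonymous (2026) imply this bound with $\sigma^2=\sigma_\zeta^2+(B_\star+L\|\theta^\star\|_2)^2$, in the notation of that paper. For binary outcomes and a teacher that outputs probabilities, it always holds with $\sigma=1$.

For $\delta\le1/3$, write $\ell=\log(1/\delta)$ and

$$v=\frac{\sigma^2p}n,\qquad q=\sigma^2\Big(\frac\ell n+\frac{pn}{N^2}\Big),\qquad \Delta_*=\sigma^2\Big(\frac{\sqrt{p\ell}+\ell}n+\frac pN\Big).$$

**Theorem 1 (Sharp correction certificate).** *Let $\epsilon\in(0,1/2]$. There are an estimator $\hat m$ and a statistic $\hat\Delta\ge0$, depending only on the data, the readout and $(\sigma,\epsilon,\delta)$, such that under Assumption 1 the following hold together with probability at least $1-\delta$:*

$$\mathcal R(\hat f)-\mathcal R(\hat m)\ \ge\ \hat\Delta\ \ge\ (1-\epsilon)\Psi_v(\Delta_\phi)-C_\epsilon q,\tag{2}$$

$$\mathcal R(m_{\rm sc})-\mathcal R(\hat m)\ \ge\ (1-\epsilon)\Psi_{4v}(G_{\phi|\rm sc})-C_\epsilon q,\tag{3}$$

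$$\mathcal R(\hat m)\ \le\ \mathcal A_\phi+C_\epsilon\sigma^2(p+\ell)/n.\tag{4}$$

Inequality (4) gives all of (1) with $\varepsilon_{\rm stat}=C_\epsilon\sigma^2(p+\ell)/n$. It is a by-product of the proof. The main content is (2) and (3), whose remainder $q$ is at most $2\sigma^2\ell/n$, free of $K$, once $N\ge n\sqrt p$. Since $\hat\Delta\ge0$, the correction is also no worse than the teacher on the same event.

For the expected gain there is a simpler estimator.

**Theorem 2 (Closed-form correction).** *Let $\nu=\sigma^2p/(N+1)$ and fix $\Delta_0>\nu$. Index the labeled points first, and define*

$$\hat u(x)=t\,\frac Nn\,\psi(x)^\top\Big(\psi(x)\psi(x)^\top+\sum_{i\le N}\psi_i\psi_i^\top\Big)^{+}\sum_{i\le n}\psi_iR_i,\qquad t=\frac{\Delta_0-\nu}{(\sqrt{\Delta_0}+\sqrt\nu)^2+v}.$$

*If Assumption 1 holds and $\Delta_\phi\ge\Delta_0$, then*

$$\mathbb E\,\Gamma(\hat u)\ge\frac{(\Delta_0-\nu)^2}{(\sqrt{\Delta_0}+\sqrt\nu)^2+v}.$$

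For the lower bounds, take the teacher whose input is its own readout, $x=(\pi,\mu)$. Let $\mathcal P$ be the set of laws satisfying Assumption 1.

**Theorem 3 (Lower bounds).** *Let $K\ge3$ and $\Delta_0>0$. Let $\hat m=\hat f+\hat u$ be any estimator, possibly randomized and possibly depending on $\Delta_0$.*

*(a) If $\delta\le1/32$ and $\Delta_0\le c\min(\sigma^2,\Delta_*)$, then some $P\in\mathcal P$ with $G_{\phi|\rm sc}=\Delta_0$ satisfies*
$$\mathbb P\{\mathcal R(\hat m)>\mathcal R(m_{\rm sc})\}>\delta.$$

*(b) If $\Delta_0\le c_\epsilon\sigma^2$, then some $P\in\mathcal P$ with $\Delta_\phi\ge\Delta_0$ satisfies*
$$\mathbb E[\Gamma(\hat u)_+]\le(1+\epsilon)\Psi_v(\Delta_0)+C_\epsilon\sigma^2/n.$$
*The covariate law can be taken known, bounded and nondegenerate.*

*(c) If $\Delta_0\le\sigma^2$, then*
$$\inf_{P\in\mathcal P:\ \Delta_\phi=\Delta_0}\mathbb E[\Gamma(\hat u)_+]\le\Delta_0\,\mathbb P\{\mathrm{Bin}(N,\Delta_0/\sigma^2)>p-5\}.$$

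Theorem 2 and part (c) locate the covariate threshold with its constant. If $N\ge p\sigma^2/\Delta_0$, one label gives a uniformly positive expected gain. If $N\le(1-\epsilon)p\sigma^2/\Delta_0$, Chernoff's bound shows that the worst-case gain is exponentially small in $p$, even when every covariate is labeled.

**Corollary 4 (Label and covariate scales).**

*(i) One estimator satisfies $\mathcal R(m_{\rm sc})-\mathcal R(\hat m)\ge\Psi_v(G_{\phi|\rm sc})/16$ with probability at least $1-\delta$ whenever $G_{\phi|\rm sc}\ge C\Delta_*$. For $K\ge3$, $\delta\le1/32$ and $G\le c\sigma^2$, the conditions*

$$n\gtrsim\frac{\sigma^2(\sqrt{K\ell}+\ell)}{G},\qquad N\gtrsim\frac{\sigma^2K}G$$

*are therefore necessary and sufficient, up to constants, for beating $m_{\rm sc}$ with probability $1-\delta$ on all laws with $G_{\phi|\rm sc}\ge G$.*

*(ii) Suppose $K\ge3$, $\Delta_0/\Delta_*\to\infty$, $\Delta_0/\sigma^2\to0$ and $\delta\to0$. The largest gain over the teacher that can be guaranteed with probability $1-\delta$ on all laws with $\Delta_\phi\ge\Delta_0$ is $(1+o(1))\Psi_v(\Delta_0)$.*

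*Proof.* We have $\sigma^2/n\le q\le\Delta_*$ and $qv\le\Delta_*^2$. Also $\Psi_v(a)\ge\frac12\min(a,a^2/v)$. Hence $a\ge b\Delta_*$ with $b\ge1$ implies $\Psi_v(a)\ge bq/2$. Part (i) follows from (3) with $\epsilon=1/2$ and Theorem 3(a). Part (ii) follows from (2), Theorem 3(b) and Markov's inequality, with $\epsilon$ tending to zero slowly. ∎

Corollary 4 of Anonymous (2026) suggests preferring readout correction once $n$ is of order $K$. Part (i) shows that the order-$K$ requirement concerns only the covariates.

## 5 Discussion and Conclusion

Improving a frozen MoE takes far fewer labels than estimating its best readout correction. Order $\sigma^2K/G$ covariates replace every assumption on the readout distribution, and order $\sigma^2\sqrt K/G$ labels then suffice.

The results have limits. They concern new estimators, not ATF-kNN, and we report no experiments. The constants $C_\epsilon$ are large, so Theorem 1 is a statement about sample complexity and not a practical algorithm. The estimator of Theorem 2 is cheap, but it needs a lower bound on the gain and is controlled only in expectation.

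Finally, $\sigma^2$ bounds the whole residual and not only its noise. For nearly noiseless, well-conditioned problems, the error in (1) can therefore be smaller than the one in (4). Without design assumptions this dependence is unavoidable, since Theorem 3(c) can be proved with noiseless laws.

# Appendix

## A Additional Theory and Proofs

By scaling we take $\sigma=1$. Then $|h|\le1$ and $\Delta(V)\le1$, and clipping a function of $\psi$ to $[-1,1]$ cannot decrease its gain. We may assume that $\epsilon$ is below a small universal constant. For $T\succeq0$, write $\|a\|_T^2=a^\top Ta$.

### A.1 Leverage of a Fresh Point

For $S\succeq0$, define

$$\operatorname{lev}(x;S)=x^\top(S+xx^\top)^+x=\sup_\theta\frac{(\theta^\top x)^2}{\theta^\top S\theta+(\theta^\top x)^2},$$

with $0/0=0$. This is nonincreasing in $S$. It equals $x^\top S^+x/(1+x^\top S^+x)$ if $x$ is in the range of $S$, and 1 otherwise.

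**Lemma 5 (Mean leverage).** *Let $x,x_1,\dots,x_m$ be i.i.d. in $\mathbb R^d$, and let $s>0$. With probability at least $1-e^{-s}$,*

$$\mathbb E_x\operatorname{lev}\Big(x;\sum_{i\le m}x_ix_i^\top\Big)\le\frac{8(d+s)}m.$$

*Proof.* Let $S^{(j)}=\sum_{i\le j}x_ix_i^\top$, $a_j=\operatorname{lev}(x_j;S^{(j-1)})$ and $\bar a_j=\mathbb E_x\operatorname{lev}(x;S^{(j)})$. All sums below run over $m/2<j\le m$.

Condition on the multiset $\{x_1,\dots,x_j\}$ and on $x_{j+1},\dots,x_m$. This determines every $a_i$ with $i>j$. The conditional mean of $a_j$ is $\operatorname{rank}(S^{(j)})/j\le d/j$. Since $e^a\le1+2a$ on $[0,1]$, successive conditioning gives

$$\mathbb E\exp\Big(\sum a_j\Big)\le\exp\Big(2d\sum 1/j\Big)\le e^{2d}.$$

In the forward direction, $e^{-a}\le1-a/2$ on $[0,1]$ gives $\mathbb E\exp\sum(\bar a_{j-1}/2-a_j)\le1$. By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum\bar a_{j-1})\le e^d$. Monotonicity gives $\sum\bar a_{j-1}\ge m\bar a_m/2$, and Markov's inequality finishes the proof. ∎

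### A.2 Whitening Without Design Assumptions

An empirical Gram matrix need not approximate its population counterpart. The next lemma gives a one-sided substitute outside a small set. The estimator does not need to know this set.

**Lemma 6 (Whitening off an exceptional set).** *Fix $I$ in Step 1 and $\lambda>0$. Write $y=y_I$ and $D=d+s$. With probability at least $1-3e^{-s}$, we have $P(\Omega^c)\le C_\epsilon D/M$, and there is a set $F\subseteq\mathbb R^d$ such that $T=\mathbb E_x[yy^\top\mathbf 1_{F^c}]$ satisfies*

$$P(F)\le C_\epsilon\frac{D/\lambda+s}M,\qquad \|T\|_{\rm op}\le1+C\epsilon+\lambda,\qquad \|T\|_{\rm F}\le(1+C\epsilon)\sqrt D.$$

*Proof.* Put $z=(S_0^+)^{1/2}x\mathbf 1_\Omega$. Outside $\Omega$ we have $\operatorname{lev}(x;S_0)\ge\epsilon^5/2$. Inside $\Omega$ we have $\|z\|^2\le\min\{\epsilon^5,2\operatorname{lev}(x;S_0)\}$. With probability at least $1-e^{-s}$, Lemma 5 therefore gives the bound on $P(\Omega^c)$ and

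$$M\,\mathbb E\|z\|^2\le16D/\epsilon,\qquad M\,\mathbb E\|z\|^4\le16\epsilon^4D.\tag{5}$$

Condition on such an $S_0$. The remaining $M'\ge(1-2\epsilon)M$ covariates give i.i.d. copies $z_i$ of $z$. Let $\hat S=\sum_iz_iz_i^\top$.

*Two function classes.* Set $f_Q(z)=1-e^{-z^\top Qz}$ and

$$\mathcal Q_1=\{Q\succeq0:\operatorname{tr}Q\le\rho_1\},\qquad \mathcal Q_2=\{Q\succeq0:\|Q\|_{\rm F}\le\rho_2\}.$$

Let $\mathfrak R_k=\mathbb E\sup_{Q\in\mathcal Q_k}\sum_i\varsigma_if_Q(z_i)$, where the $\varsigma_i$ are independent random signs. The contraction inequality and (5) give

$$\mathfrak R_2\le\rho_2\,\mathbb E\Big\|\sum_i\varsigma_iz_iz_i^\top\Big\|_{\rm F}\le4\rho_2\epsilon^2\sqrt D.$$

For $\mathfrak R_1$, write $f_Q(z)=\mathbb E_\gamma[1-\cos(\gamma^\top z)]$ with $\gamma\sim\mathcal N(0,2Q)$. Let

$$Z(a)=\sup_{\|\theta\|\le a}\sum_i\varsigma_i\{1-\cos(\theta^\top z_i)\}\ge0.$$

Contraction and (5) give $\mathbb EZ(a)\le4a\sqrt{D/\epsilon}$. Put $a_j=2^j\sqrt{2\rho_1}$. For $Q\in\mathcal Q_1$, Markov's inequality gives $\mathbb P(\|\gamma\|>a_j)\le4^{-j}$. The supremum defining $\mathfrak R_1$ is thus at most $Z(a_0)+\sum_{j\ge1}4^{1-j}Z(a_j)$. Hence $\mathfrak R_1\le C\sqrt{\rho_1D/\epsilon}$.

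*Uniform lower deviations.* We use Theorem 3.3 of Bartlett, Bousquet & Mendelson (2005), with a constant sub-root function. For a class of $[0,1]$-valued functions with unnormalized Rademacher complexity $\mathfrak R$, it states that with probability at least $1-e^{-s}$, every member $f$ satisfies

$$M'\,\mathbb Ef\le(1+\epsilon)\sum_if(z_i)+C(\mathfrak R+s)/\epsilon.$$

Let $V_k=C(\mathfrak R_k+s)/\epsilon$. Choose $\rho_2=s/(\epsilon^2\sqrt D)$, and $\rho_1=C_\epsilon(D/\lambda^2+s/\lambda)$ with a large enough constant. Then

$$V_1/\rho_1\le\lambda/2,\qquad V_2/\rho_2\le C\epsilon\sqrt D,\qquad V_1+V_2\le C_\epsilon(D/\lambda+s).\tag{6}$$

We have $(1-\epsilon)\min(a,\epsilon)\le1-e^{-a}\le a$ for $a\ge0$. So with probability at least $1-2e^{-s}$, for $k=1,2$ and all $Q\in\mathcal Q_k$,

$$(1-\epsilon)M'\,\mathbb E\min(z^\top Qz,\epsilon)-(1+\epsilon)\operatorname{tr}(Q\hat S)\le V_k.$$

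*Duality.* The expectation in the last display is the minimum of $\mathbb E[\omega z^\top Qz+\epsilon(1-\omega)]$ over measurable $\omega:\mathbb R^d\to[0,1]$. These weights form a convex, weakly compact subset of $L^2$. The objective is continuous and affine in each of $\omega$ and $Q$. By the minimax theorem, there is one weight $\omega_k$ such that

$$(1-\epsilon)M'\,\mathbb E[\omega_kz^\top Qz+\epsilon(1-\omega_k)]-(1+\epsilon)\operatorname{tr}(Q\hat S)\le V_k\quad\text{for all }Q\in\mathcal Q_k.\tag{7}$$

Let $F=\{\min(\omega_1,\omega_2)<1-\epsilon\}$. Taking $Q=0$ in (7) and using Markov's inequality gives $P(F)\le C(V_1+V_2)/(\epsilon^2M)$, as required.

Next let

$$U=(1-\epsilon)^2M'\,\mathbb E[zz^\top\mathbf 1_{F^c}]-(1+\epsilon)\hat S.$$

By (7), $\operatorname{tr}(QU)\le V_k$ on $\mathcal Q_k$. The positive part of $U$ therefore satisfies $\|U_+\|_{\rm op}\le V_1/\rho_1$ and $\|U_+\|_{\rm F}\le V_2/\rho_2$.

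Finally, $y=\sqrt M\,Oz$ with $O=(S^+)^{1/2}S_0^{1/2}$. The definition of $S$ gives $\|O\|_{\rm op}\le1$ and $O\hat SO^\top\preceq \mathrm{Id}$. Hence

$$0\preceq T\preceq(1+C\epsilon)\{(1+\epsilon)\mathrm{Id}+OU_+O^\top\},$$

and both norm bounds follow from (6). ∎

### A.3 One Correction Step

**Proposition 7 (One-step gain).** *Let $\gamma=\Psi_{d/n}(\Delta(V))$ and $q'=(\ell+d/r^2)/n$. With probability at least $1-9e^{-\ell}$,*

$$\Gamma(\hat w)\ge\hat\Lambda\ge\{(1-C\epsilon)\gamma-C_\epsilon q'\}_+.$$

*Proof.* If $n<s/\epsilon$, then $q'\ge c_\epsilon$ and the claim is trivial. Assume otherwise, and write $\Delta=\Delta(V)$.

*Validation.* Condition on the candidates. For a candidate $w$, the variable $2Rw-(1+\epsilon)w^2$ has mean $\Gamma(w)-\epsilon\|w\|^2$ and second moment at most $16\|w\|^2$. Clipping at $32/\epsilon$ changes its mean by at most $\epsilon\|w\|^2/2$. By Bernstein's inequality, the clipped average is within $\epsilon\|w\|^2/2+60c_w/(\epsilon n')$ of its mean, except with probability $2e^{-c_w}$.

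Since $\sum_we^{-c_w}\le e^{-\ell}$, with probability at least $1-2e^{-\ell}$ all candidates satisfy

$$\Gamma(w)-2\epsilon\|w\|^2-C_\epsilon c_w/n\le\Lambda(w)\le\Gamma(w).\tag{8}$$

This gives $\Gamma(\hat w)\ge\hat\Lambda\ge0$. It remains to exhibit one good candidate.

*Choice of $t$.* Let $t=j/j_0$ be $t^*=\Delta/(\Delta+d/n)$ rounded down to a multiple of $1/j_0$. Then $t\Delta\le\gamma$ and $t^2d/n\le\gamma$. Since $\Delta\le\gamma+d/n$,

$$(2t-t^2)\Delta-t^2d/n=\gamma-(t^*-t)^2(\Delta+d/n)\ge(1-\epsilon)\gamma-2/n.\tag{9}$$

If $t=0$, then $\gamma\le4/n$ and the zero candidate suffices. Otherwise put $\rho=B_t/n$. From $t^2d/n\le\gamma$, the cost at this value of $t$ satisfies

$$\rho\le c_w/n\le C_\epsilon\big(q'+\sqrt{\gamma q'}\big).\tag{10}$$

If $B_t>\epsilon n$, then (10) and $\gamma\le1$ force $q'\ge c_\epsilon$, and zero again suffices. So assume that $t$ was not skipped.

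*Choice of $I$.* We use a consequence of Hoeffding's inequality. If $Z_1,\dots,Z_B$ are i.i.d. and nonnegative with mean at most $\bar z$, and $B\ge B_0$, then with probability at least $1-e^{-\ell}$,

$$\sum_iZ_i\mathbf 1\{Z_i\le\bar z/\epsilon\}\le(1+\epsilon)B\bar z.\tag{11}$$

Write $u_V=\theta^\top x$, and apply (11) to the sums of $u_V^2$ over the whitening blocks. By the Markov and Hoeffding inequalities, at most $2\epsilon B_0$ blocks exceed the cutoff, except with probability $e^{-\ell}$. Choose $I$ among the other blocks. Then

$$\theta^\top S\theta\le(1+C\epsilon)M\Delta.$$

Apply Lemma 6 with $\lambda=\epsilon/t$ to all sets $I$ at once. The failure probability is at most $3\cdot2^{B_0}e^{-s}\le3e^{-\ell}$. The lemma gives $P(F)\le C_\epsilon(td+s)/(nr)$, with a constant that does not involve $C^\circ_\epsilon$. Fix $C^\circ_\epsilon$ large enough that the chosen $I$ satisfies

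$$P(F)\le\epsilon\rho,\qquad tP(\Omega^c)\le C_\epsilon\rho,\qquad t\|T\|_{\rm op}\le t+C\epsilon\le2.\tag{12}$$

From now on, condition on the whitening data. Let $\beta=\mathbb E[Ry\mathbf 1_{F^c}]$ and $a=\|\beta\|^2$. The vector $S^{1/2}\theta/\sqrt M$ has squared norm at most $(1+C\epsilon)\Delta$. Its inner product with $\beta$ is

$$\mathbb E[hu_V\mathbf 1_{\Omega\setminus F}]\ge\Delta-\sqrt{\Delta\,P(\Omega^c\cup F)}.$$

Cauchy–Schwarz gives $a\ge(1-C\epsilon)\Delta-P(\Omega^c\cup F)/\epsilon$. By (12),

$$ta\ge(1-C\epsilon)t\Delta-C_\epsilon\rho.\tag{13}$$

*Choice of $J$.* Let $k$ be the size of a fitting block, so that $1-3\epsilon\le k\rho\le1$. Let $\xi_i$ be the average of $Ry\mathbf 1_{F^c}-\beta$ over block $i$. The $\xi_i$ are i.i.d. and centered, with $\mathbb E\xi_i\xi_i^\top\preceq T/k$. Put

$$\beta'=\beta-(1+2\epsilon)tT\beta.$$

By (12), $\|\beta'\|_T\le C\|\beta\|_T$.

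Scan the blocks in order, and let $\zeta$ be the sum of the vectors $\xi_i$ accepted so far. Accept block $i$ if it has no point in $F$ and

$$\|\xi_i\|_T^2\le\frac{\|T\|_{\rm F}^2}{\epsilon k},\qquad |\beta'^\top\xi_i|\le\frac{\|\beta'\|_T}{\sqrt{\epsilon k}},\qquad |\zeta^\top T\xi_i|\le\frac{\|T\|_{\rm op}\|\zeta\|_T}{\sqrt{\epsilon k}}.$$

Given the earlier blocks, each of these four conditions fails with probability at most $\epsilon$, by (12) and Markov's inequality. By the Azuma–Hoeffding inequality and (11), except with probability $2e^{-\ell}$ the accepted set $J$ satisfies

$$|J|\ge(1-5\epsilon)B_t,\qquad \sum_{i\in J}\|\xi_i\|_T^2\le(1+\epsilon)B_t\|T\|_{\rm F}^2/k.$$

Let $Z$ be the largest value of $\|\zeta\|_T$ during the scan, including the final one. Expanding the square at each acceptance gives

$$Z^2\le\frac{2|J|\,\|T\|_{\rm op}}{\sqrt{\epsilon k}}\,Z+\frac{(1+\epsilon)B_t\|T\|_{\rm F}^2}k.$$

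Therefore $\bar\xi=|J|^{-1}\sum_{i\in J}\xi_i$ satisfies

$$\|\bar\xi\|_T\le\frac{2\|T\|_{\rm op}}{\sqrt{\epsilon k}}+(1+C\epsilon)\sqrt{\frac{d+s}n}.$$

Now use (12), $s/n\le\rho$ and $t^2\|\beta\|_T^2\le(t+C\epsilon)ta$. We obtain

$$t^2\|\bar\xi\|_T^2\le(1+C\epsilon)\frac{t^2d}n+C_\epsilon\rho,\qquad 2t|\beta'^\top\bar\xi|\le C\sqrt{ta\rho/\epsilon}\le\epsilon ta+C_\epsilon\rho.\tag{14}$$

*Gain of the candidate.* The blocks in $J$ avoid $F$, so the candidate $w$ indexed by $(t,I,J)$ has $\hat\beta=\beta+\bar\xi$. On $F$, the integrand $2hw-(1+2\epsilon)w^2$ is at least $-4$. Off $F$, removing the clipping can only decrease it. Hence

$$\begin{aligned}
\Gamma(w)-2\epsilon\|w\|^2&\ge2t\hat\beta^\top\beta-(1+2\epsilon)t^2\|\hat\beta\|_T^2-4P(F)\\
&=2ta-(1+2\epsilon)t^2\|\beta\|_T^2+2t\beta'^\top\bar\xi-(1+2\epsilon)t^2\|\bar\xi\|_T^2-4P(F)\\
&\ge(2-t-C\epsilon)ta-(1+C\epsilon)t^2d/n-C_\epsilon\rho\\
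&\ge(1-C\epsilon)\gamma-C_\epsilon\rho.
\end{aligned}$$

The third line uses (14), and the fourth uses (13) and (9). Combine this with (8) and (10), and use $C_\epsilon\sqrt{\gamma q'}\le\epsilon\gamma+C'_\epsilon q'$. The failure probabilities sum to at most $9e^{-\ell}$. ∎

From now on we run the step with a smaller $\epsilon$ and a larger $\ell$, each changed by at most a constant factor. Proposition 7 then holds for every $\epsilon\le1/2$ and real $\ell\ge1$, with factor $1-\epsilon$ and failure probability $e^{-\ell}$.

### A.4 Iteration and Proof of Theorem 1

Let $b$ be a fixed function of $\psi$ with $|b|\le1$, and put $e(b)=(\Delta(V)-\Gamma(b))_+$. The response $(R-b)/2$ satisfies Assumption 1 with $\sigma=1$. For this response, the gain of $w$ is $\{\Gamma(b+2w)-\Gamma(b)\}/4$. Its best gain over $V+\mathbb Rb$ is therefore at least $e(b)/4$.

Apply the correction step to this response and space, and define the *update* $b^+=[b+2\hat w]_1$. By Proposition 7, with probability at least $1-e^{-\ell}$,

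$$\Gamma(b^+)\ge\Gamma(b)+\{(1-\epsilon)\Psi_{4d/n}(e(b))-C_\epsilon q'\}_+.\tag{15}$$

Here we replaced $d+1$ by $d$, which changes $\Psi$ by at most $4/n$.

**Lemma 8 (Iterated fit).** *From $n$ bundles one can construct $\hat b$ with $|\hat b|\le1$ such that, with probability at least $1-e^{-\ell}$,*

$$\Gamma(\hat b)\ge\{\Delta(V)-C(d+\ell)/n\}_+.$$

*Proof.* Start from $b=0$. For $j=\lfloor\log_2n\rfloor,\dots,1$, update $b$ on $\lfloor2^{-j}n\rfloor$ fresh bundles, with parameters $1/4$ and $\ell+j$. The failure probabilities sum to at most $e^{-\ell}$.

Outside these failures the gain never decreases. Moreover, (15) and $\Psi_v(a)\ge a-v$ give

$$e(b^+)\le e(b)/4+C2^j(d+\ell+j)/n.$$

Initially $e(b)\le1$. The final value is thus at most

$$4/n^2+C\sum_{j\ge1}4^{1-j}2^j(d+\ell+j)/n\le C'(d+\ell)/n.\qquad∎$$

**Proof of Theorem 1.** If $n<1/\epsilon$, return the teacher and $\hat\Delta=0$. All three claims then hold for large $C_\epsilon$.

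Otherwise split the bundles into three parts, the first and last of size $\lfloor\epsilon n\rfloor$. Make the following five fits, each with failure probability $\delta/5$.

1. On the first part, let $b_0$ be the iterated fit for $\mathcal H_{\rm sc}$.
2. On the middle part, let $(b_1,\hat\Lambda)$ be one correction step for $\mathcal H_\phi$.
3. On the middle part, let $b_2$ be the update of $b_0$ for $\mathcal H_\phi$.
4. On the middle part, let $b_3$ be the iterated fit for $\mathcal H_\phi$.
5. On the last part, let $\hat u$ be the iterated fit for $\operatorname{span}\{b_1,b_2,b_3\}$.

Return $\hat m=\hat f+\hat u$, and work on the event that all five fits succeed. By Lemma 8, there is a known $\iota=C_\epsilon\ell/n$ such that

$$\Gamma(b_0)\ge\Delta(\mathcal H_{\rm sc})-\iota,\qquad \Gamma(\hat u)\ge\Big\{\max_{1\le i\le3}\Gamma(b_i)-\iota\Big\}_+.$$

Since $r\ge N/(2n)$, the middle part has $q'\le Cq$. It contains at least $(1-2\epsilon)n$ bundles, which costs at most a factor $1-2\epsilon$ in $\Psi$.

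Proposition 7 for $b_1$ now gives (2), with $\hat\Delta=(\hat\Lambda-\iota)_+$ and with $3\epsilon$ in place of $\epsilon$. Lemma 8 for $b_3$ gives (4).

For (3), note that the map $a\mapsto a+(1-3\epsilon)\Psi_{4v}((\Delta_\phi-a)_+)$ is nondecreasing, because $\Psi$ is 1-Lipschitz. Thus (15) gives

$$\Gamma(b_2)\ge\Delta(\mathcal H_{\rm sc})-\iota+(1-3\epsilon)\Psi_{4v}(G_{\phi|\rm sc}+\iota)-C_\epsilon q.$$

Since $\mathcal R(m_{\rm sc})-\mathcal R(\hat m)=\Gamma(\hat u)-\Delta(\mathcal H_{\rm sc})$, rescaling $\epsilon$ completes the proof. ∎

### A.5 The Closed-Form Correction

**Proof of Theorem 2.** Give a fresh test point the index 0. Let $H$ be the orthogonal projector onto the column space of the matrix with rows $\psi_0^\top,\dots,\psi_N^\top$. Then

$$\hat u(X_0)=t\frac Nn\sum_{i=1}^nH_{0i}R_i.$$

Let $H^\circ$ be $H$ with its diagonal set to zero. Write $\mathbf h=(h_0,\dots,h_N)$ and $A=\mathbb E\|H\mathbf h\|^2/(N+1)$.

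The vector $\mathbf u$ of values of $u_{\mathcal H_\phi}$ lies in the range of $H$. So $\|H\mathbf h\|^2\ge2\mathbf h^\top\mathbf u-\|\mathbf u\|^2$, and taking expectations gives $A\ge\Delta_\phi$. Since $0\le H_{ii}\le1$ and $\operatorname{tr}H\le p$, we also have

$$\mathbf h^\top H^\circ\mathbf h\ge\|H\mathbf h\|^2-p,\qquad \|H^\circ\mathbf h\|\le\|H\mathbf h\|+\sqrt p,\qquad \|H^\circ\|_{\rm F}^2\le p.$$

The $N+1$ covariates are exchangeable. Hence

$$\mathbb E[h_0\hat u(X_0)]=tN\,\mathbb E[H_{01}h_0h_1]=\frac{t\,\mathbb E[\mathbf h^\top H^\circ\mathbf h]}{N+1}\ge t(A-\nu),$$

$$\mathbb E\,\hat u(X_0)^2=t^2\frac{N^2}n\,\mathbb E[H_{01}^2R_1^2]+t^2\frac{N^2(n-1)}n\,\mathbb E[H_{01}H_{02}h_1h_2].$$

The first term on the right is at most $t^2p/n$, because $\mathbb EH_{01}^2\le p/\{N(N+1)\}$. The second is absent if $n=1$. Otherwise use $N^2(n-1)/n\le N(N-1)$ and

$$N(N-1)\,\mathbb E[H_{01}H_{02}h_1h_2]\le\mathbb E(H^\circ\mathbf h)_0^2\le(\sqrt A+\sqrt\nu)^2.$$

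It follows that

$$\mathbb E\,\Gamma(\hat u)\ge2t(A-\nu)-t^2\{(\sqrt A+\sqrt\nu)^2+v\}.$$

As $t\le1$, the right side is nondecreasing in $A\ge\nu$. Replace $A$ by $\Delta_0$ and substitute the value of $t$. ∎

### A.6 Lower Bounds

Any randomization of the estimator is treated as part of the data. We write $e_k$ for the $k$-th coordinate vector.

**Lemma 9 (Bayesian gain bound).** *Suppose $P_X$ is fixed and $g=\sum_j\vartheta_j\varphi_j$ for fixed orthonormal functions $\varphi_j$. Suppose that, given the data, the $\vartheta_j$ are independent with means $\bar\vartheta_j$ and variances at most $\tau_0$. Then*

$$\mathbb E[\Gamma(\hat u)_+]\le\sum_j\mathbb E\bar\vartheta_j^2+\tau_0.$$

*Proof.* Only nonzero $u\in L^2$ can have positive gain, and for these $\Gamma(u)_+\le\langle g,u/\|u\|\rangle^2$. Given the data, this inner product has squared mean at most $\sum_j\bar\vartheta_j^2$ and variance at most $\tau_0$. ∎

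**Proof of Theorem 3(b).** Let $X$ be uniform on the $p$ points $(e_k,\pm e_k)$. Then $\mathcal H_\phi$ contains every function on the support, so $\Delta_\phi=\|g\|^2$. Let $R\mid X\sim\mathcal N(g(X),1-\epsilon)$. Assumption 1 holds whenever $|g|\le\sqrt\epsilon$.

If $p\le C\epsilon^{-3}$, take $g\equiv\sqrt{\Delta_0}$. Then $\Gamma(\hat u)\le\Delta_0\le\Psi_v(\Delta_0)+p/n$, which suffices.

Otherwise put $\tau^2=(1+\epsilon)\Delta_0$. Draw the $p$ values $g_j$ independently from $\mathcal N(0,\tau^2)$ conditioned on $[-\sqrt\epsilon,\sqrt\epsilon]$. Suppose point $j$ receives $n_j$ labels whose residuals sum to $\Sigma_j$. The posterior of $g_j$ is a normal law conditioned on the same interval. Before conditioning, its variance is at most $\tau^2$ and its mean is

$$a_j=\frac{\tau^2\Sigma_j}{\tau^2n_j+1-\epsilon}.$$

Conditioning a normal law on an interval does not increase its variance. The derivative of the conditioned mean with respect to $a_j$ is the ratio of the two variances. So the posterior mean $\bar g_j$ is an odd, 1-Lipschitz function of $a_j$, and

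$$\mathbb E[\bar g_j^2\mid n_j]\le\mathbb E[a_j^2\mid n_j]\le\frac{\tau^4n_j}{\tau^2n_j+1-\epsilon}.$$

The last expression is concave in $n_j$, and $\mathbb En_j=n/p$. Lemma 9 with $\vartheta_j=g_j/\sqrt p$ gives

$$\mathbb E[\Gamma(\hat u)_+]\le\Psi_{(1-\epsilon)v}(\tau^2)+\tau^2/p\le(1+C\epsilon)\Psi_v(\Delta_0)+2/n.$$

For $\Delta_0\le c_\epsilon$ we have $\mathbb Eg_j^2\ge(1+\epsilon/2)\Delta_0$ and $\mathbb Eg_j^4\le3\tau^4$. By Chebyshev's inequality, $\|g\|^2\ge\Delta_0$ has prior probability at least $1-C/(\epsilon^2p)\ge1-\epsilon$. Restricting the prior to this event multiplies the bound by at most $1/(1-\epsilon)$. Rescaling $\epsilon$ proves the claim. ∎

**Proof of Theorem 3(c).** Draw $\theta\sim\mathcal N(0,\mathrm{Id}_{p-3})$ and fix $\eta>0$. With probability $\Delta_0$ an observation is *special*. In that case $W$ is uniform on $(0,1/K)^{p-3}$, $R$ is an independent random sign, and

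$$\phi_{1:p-3}=W,\qquad \phi_{p-2}=\theta^\top W+\eta R.$$

The last coordinate of $\phi$ is chosen so that $\hat f=0$. All gate weights are positive, so this determines $X$.

Otherwise $(X,R)$ follows a fixed law, not depending on $\theta$ or $\eta$, with $\pi=e_K$, $|R|\le1$ and $\mathbb E[R\mid X]=0$. One may take $R=0$ there. The first $p-2$ coordinates of $\phi$ vanish on such points. Hence

$$g=(\phi_{p-2}-\theta^\top\phi_{1:p-3})/\eta\in\mathcal H_\phi,\qquad \Delta_\phi=\|g\|^2=\Delta_0.$$

Let $\bar u=[\hat u]_1$, and let $(X',R')$ and $(X'',R'')$ be fresh special observations. Put $U=\mathbb E[R'\bar u(X')\mid\theta,\text{data}]$. Then

$$\Gamma(\hat u)\le\min(\Delta_0,\,2\Delta_0U),\qquad U^2=\mathbb E[R'R''\bar u(X')\bar u(X'')\mid\theta,\text{data}].$$

Let $N_0\sim\mathrm{Bin}(N,\Delta_0)$ count the special sample points. Condition on all the randomness except $\theta$, and suppose $N_0\le p-5$. The $N_0+2$ vectors $W_i$ are almost surely linearly independent. So $(\theta^\top W_i)_i$ is a nondegenerate Gaussian vector, and shifting it by $(\eta R_i)_i$ changes its law by $o(1)$ in total variation as $\eta\to0$.

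At $\eta=0$, the signs $R'$ and $R''$ are independent of the data and of $X',X''$. Bounded convergence therefore gives $\mathbb E[U^2\mathbf 1\{N_0\le p-5\}]\to0$, and so

$$\mathbb E[\Gamma(\hat u)_+\mathbf 1\{N_0\le p-5\}]\to0\qquad(\eta\to0).\tag{16}$$

On the complementary event use $\Gamma(\hat u)\le\Delta_0$. The infimum over laws is at most the average over $\theta$, which proves the claim. ∎

**Proof of Theorem 3(a).** Let $x_0=(e_K,e_K)$, so that $\hat f(x_0)=1$. Put

$$\alpha^2=\min\{1/4,\ \ell/(20n)\},\qquad \Gamma_1=\Gamma(\hat u\,\mathbf 1\{x\ne x_0\}).$$

We first construct a prior on laws with $R\in\{\pm1\}$ and

$$P(X=x_0)=\tfrac12,\quad \hat f=\mathbf 1_{\{x_0\}},\quad g\in\mathcal H_\phi,\quad g(x_0)=0,\quad \mathbb Eg=0,\quad \|g\|^2=\Delta_0,$$

such that the joint law $\mathbb P_0$ of the parameter and the data satisfies

$$\mathbb P_0\{\Gamma_1<\alpha^2/2\}\ge1/2.\tag{17}$$

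*Few covariates.* Suppose $\Delta_0\le3cp/N$. Use the construction from part (c). Place the non-special points on $x_0$ and $(e_K,0)$, with random signs as residuals. Markov's inequality gives

$$\mathbb P(N_0>p-5)\le N\Delta_0/(p-4)\le9c.$$

Apply (16) to the estimator $\hat u\,\mathbf 1\{x\ne x_0\}$. For small $c$ and $\eta$, this gives (17).

*Few labels.* Otherwise $\Delta_0\le c$ and $\Delta_0\le3c\max(\ell,\sqrt{p\ell})/n$. Let $k=\lfloor(K-1)/2\rfloor\ge p/8$. Give mass $1/(4k)$ to each point $(e_i,0)$ with $i\le2k$. On the $j$-th pair of these points, let $g$ take the values $s_j\sqrt{2\Delta_0}$ and $-s_j\sqrt{2\Delta_0}$, where the $s_j$ are independent random signs. The signs remain independent given the data.

A sign with mean $b$ has Kullback–Leibler divergence at most $b^2$ from a fair sign. So the mutual information between $(s_j)$ and the data is at most $n\Delta_0$. By Pinsker's inequality, the posterior means satisfy $\sum_j\mathbb E\bar s_j^2\le2n\Delta_0$. Lemma 9 with $\vartheta_j=s_j\sqrt{\Delta_0/k}$, together with $\Gamma_1\le\Delta_0$, gives

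$$\mathbb E_0[(\Gamma_1)_+]\le\min\Big\{\Delta_0,\ \frac{2n\Delta_0^2+\Delta_0}k\Big\}\le Cc\,\min(1,\ell/n).$$

For small $c$ this is at most $\alpha^2/4$, and (17) follows from Markov's inequality.

*Perturbing the scalar component.* By (17), one of the two events

$$\mathcal E_\pm=\{\Gamma_1<\alpha^2/2,\ \pm\hat u(x_0)\le0\}$$

has $\mathbb P_0$-probability at least $1/4$. For that sign, change the mean of $R$ at $x_0$ to $\pm\alpha$, and call the new joint law $\mathbb P_\pm$. Each label at $x_0$ contributes a factor $(1-\alpha^2)^{-1}$ to $\mathbb E_0[d\mathbb P_0/d\mathbb P_\pm]$. By Cauchy–Schwarz,

$$\mathbb P_\pm(\mathcal E_\pm)\ge\frac{\mathbb P_0(\mathcal E_\pm)^2}{\mathbb E_0[d\mathbb P_0/d\mathbb P_\pm]}\ge\frac{(1-\alpha^2)^n}{16}\ge\frac{\delta^{1/10}}{16}>\delta,$$

where the last step uses $\delta\le1/32$.

The new residual mean is $g\pm\alpha\hat f$, and $g$ is orthogonal to $\mathcal H_{\rm sc}$. So $G_{\phi|\rm sc}=\Delta_0$, and on $\mathcal E_\pm$,

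$$\mathcal R(m_{\rm sc})-\mathcal R(\hat m)=\Gamma_1-\tfrac12(\hat u(x_0)\mp\alpha)^2<0.$$

Some law in the support of the perturbed prior therefore has failure probability greater than $\delta$. ∎
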